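\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Minimax multiple shrinkage and the effective codimension of the targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a multivariate normal mean with identity covariance and squared error loss, we ask how much of the risk reduction of several James--Stein estimators can be retained by one minimax estimator. We show that any $k\ge2$ affine subspaces can be treated as a single target with an explicit effective codimension $q$, which depends only on their codimensions. If $q>2$, an admissible minimax estimator reduces the risk at every $\theta$ by at least $(q-2)^2\E_\theta r(X)^{-2}$, where $r$ is the distance to the nearest target. If $q>4$, a proper Bayes minimax estimator does so with the constant $q(q-4)$. For targets of common codimension $p$, we have $q^2=p^2\Psi(p^{-1}\log k)$ for an explicit function $\Psi$. As $p\to\infty$ with $p^{-1}\log k\to\ell<\infty$, the largest fraction of the best James--Stein reduction that can be guaranteed for all arrangements of the targets converges to $\Psi(\ell)$. For point targets in dimension $d\ge3$, the fraction $k^{-2/d}$ is always attainable and is best possible in the same limit. The main tool is an asymptotically sharp Hardy inequality for unions of subspaces. The estimators are obtained by convex minimization rather than in closed form.
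\end{abstract}

\section{Introduction}

Let $X\sim N_d(\theta,I_d)$, and let an estimator $\delta$ of $\theta$ have risk $R(\theta,\delta)=\E_\theta\|\delta(X)-\theta\|^2$. The estimator $X$ is minimax with risk $d$. We therefore measure $\delta$ by its risk reduction
\[
G(\theta,\delta)=d-R(\theta,\delta),
\]
which is nonnegative everywhere exactly when $\delta$ is minimax. The James--Stein estimator $\delta_B$ that shrinks towards an affine subspace $B$ of codimension $p\ge3$ has
\begin{equation}\label{JS}
G(\theta,\delta_B)=(p-2)^2\,\E_\theta\dist(X,B)^{-2},
\end{equation}
which equals $p-2$ on $B$ and decays away from it \cite{JS,Stein}. Strawderman \cite{Straw} showed that proper Bayes minimax estimators exist for $d\ge5$.

When there are several plausible targets $B_1,\dots,B_k$, George \cite{G1,G2} showed how to shrink adaptively towards all of them and remain minimax, by mixing superharmonic marginals. For point targets, Bhagwat, Strawderman and George \cite{BSG} recently obtained proper Bayes estimators of this kind. They dilate the component marginals by a variance factor $a$, which their condition requires to be at least a constant multiple of the largest squared distance between targets. The resulting marginal $m$ is a convolution with $N_d(0,aI_d)$, so $\Delta\log m\ge-d/a$. Stein's formula $G=\E_\theta[-2\Delta\log m-\|\nabla\log m\|^2]$ then gives $G\le2d/a$ everywhere. Thus the risk reduction disappears as the targets move apart.

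The purpose of multiple shrinkage is to do nearly as well as the best single target estimator, and minimaxity alone does not ensure this. We ask for which $\kappa>0$ some estimator satisfies
\begin{equation}\label{goal}
G(\theta,\delta)\ \ge\ \kappa\max_{1\le i\le k}G(\theta,\delta_{B_i})\qquad\text{for all }\theta\in\R^d.
\end{equation}
Every such estimator is minimax. For $p\ge3$, let $F(p,k)$ be the supremum of the $\kappa$ for which \eqref{goal} can be achieved for every $d\ge p$ and every $k$ targets of codimension $p$. Let $F_0(p,k)$ be the same quantity for point targets, where $d=p$. Averaging the $k$ estimators gives only $\kappa=1/k$.

In this paper we find the limits of both quantities. Let $z=0.20318\ldots$ be the root in $(0,1)$ of $\log z+2(1-z)=0$. For $\ell\ge0$ define
\begin{equation}\label{Psi}
\Psi(\ell)=\frac{\zeta(1-\zeta)}{z(1-z)},\qquad\text{where }\zeta\in(0,z]\text{ solves }\log\zeta+2(1-\zeta)=-2\ell .
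\end{equation}
We prove that, as $p\to\infty$ with $p^{-1}\log k\to\ell<\infty$,
\[
F(p,k)\to\Psi(\ell),\qquad F_0(p,k)\to e^{-2\ell}.
\]
The limits do not increase if \eqref{goal} is required only on the targets, and they do not decrease if $\delta$ must be proper Bayes. For the hardest arrangements, then, minimaxity and propriety cost nothing to first order. Since $\Psi(\ell)<e^{-2\ell}$ for $\ell>0$, subspaces are strictly harder to combine than points.

The guarantees behind these limits are nonasymptotic. Our main result, Theorem \ref{main}, assigns to any finite set of subspaces an effective codimension $q$, which depends neither on their positions nor on $d$. If $q>2$, a single estimator achieves at least the reduction \eqref{JS} with $B$ replaced by the union of the targets and $p$ replaced by $q$.

The closest earlier guarantees are additive. Building on George's work, Leung and Barron \cite{LB} combined $k$ least squares projections with risk within $4\log k$ of the best one; see \cite{DS,Bellec,Peng} for affine estimators. On a target this gives the reduction $p-4\log k$. It gives no reduction once $\log k\ge p/4$, and it does not imply minimaxity. Hardy inequalities with several singular points or subspaces are studied in \cite{BDE,Lund}. To our knowledge, the sharp asymptotic constant for an arbitrary union of subspaces has not been determined before.

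Section \ref{sec2} converts Hardy inequalities into admissible and proper Bayes estimators. Section \ref{sec3} treats point targets by rearrangement. Section \ref{sec4} proves the main result for subspaces, using Brown's diffusion. Section \ref{sec5} gives the matching impossibility results, and shows that $F(p,k)$ is within absolute constant factors of $k^{-2/p}$ for all $p\ge3$ and all $k$. One elementary calculation is placed in the Appendix.

\section{Minimax Bayes shrinkage with a prescribed risk reduction}\label{sec2}

Write $\phi$ for the $N_d(0,I_d)$ density. A finite measure $\pi$ has marginal $m_\pi=\phi*\pi$ and Bayes estimator $\delta_\pi(x)=x+\nabla\log m_\pi(x)$. Let
\[
J(m)=\int\frac{\|\nabla m\|^2}{m}=4\int\|\nabla\sqrt m\|^2 .
\]
By Brown's identity \cite{Brown}, the largest value of $\int G(\theta,\delta)\,d\pi$ over all $\delta$ is $J(m_\pi)$. For compactly supported $\pi$ and $\nu$, expanding the squared error gives
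\begin{equation}\label{brown}
\int G(\theta,\delta_\pi)\,d\nu
=\int\big(2\nabla\log m_\pi\cdot\nabla m_\nu-\|\nabla\log m_\pi\|^2m_\nu\big)
=J(m_\nu)-\int\Big\|\nabla\log\frac{m_\nu}{m_\pi}\Big\|^2m_\nu .
\end{equation}
The middle expression is also the derivative of $J(m_\pi+\varepsilon m_\nu)$ at $\varepsilon=0+$.

Call $V\ge0$ a \emph{Hardy potential} if
\begin{equation}\label{hardy}
\int Vu^2\le4\int\|\nabla u\|^2\qquad\text{for all }u\in C_c^\infty(\R^d).
\end{equation}
By Fatou's lemma, \eqref{hardy} extends to $u\in H^1(\R^d)$. The classical example is $(d-2)^2/\|x\|^2$ for $d\ge3$. With Jensen's inequality it gives
\begin{equation}\label{classical}
J(m_\pi)\ge(d-2)^2\int(\|\theta\|^2+d)^{-1}\,d\pi .
\end{equation}
The following auxiliary lemma uses the restricted Bayes principle of Hodges and Lehmann \cite{HL} and a weighted estimate in the manner of Agmon \cite{Agmon}.

\begin{lemma}\label{reduce}
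Let $d\ge3$, let $V$ be a Hardy potential, and put $g(\theta)=\E_\theta V(X)$.
\begin{enumerate}
\item[(a)] Some admissible estimator has $G(\theta,\delta)\ge g(\theta)$ for all $\theta$.
\item[(b)] If $0<\kappa<1-4/(d-2)^2$, some proper Bayes estimator has $G(\theta,\delta)\ge\kappa g(\theta)$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $u=\sqrt{m_\pi}$ in \eqref{hardy} gives $\int g\,d\pi\le J(m_\pi)$. In particular $g\le d$. Being an everywhere finite Gaussian convolution, $g$ is continuous.

Fix $\kappa\in(0,1)$ and let $\epsilon_0$ be the unit mass at $0$. Minimize
\[
J(m_{\epsilon_0+\mu})-\kappa\int g\,d\mu
\]
over finite measures $\mu\ge0$ on $\{\|\theta\|\le n\}$. This functional is weakly lower semicontinuous and is at least $(1-\kappa)J(m_{\epsilon_0+\mu})$. By \eqref{classical}, its sublevel sets have bounded mass, so a minimizer $\mu_n$ exists. Put $\pi_n=\epsilon_0+\mu_n$. Comparison with $\mu=0$ gives $J(m_{\pi_n})\le d/(1-\kappa)$. Perturbing $\mu_n$ by a point mass, and then by a multiple of itself, gives
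\begin{equation}\label{kkt}
G(\theta,\delta_{\pi_n})\ge\kappa g(\theta)\quad\text{for }\|\theta\|\le n,\qquad\text{with equality $\mu_n$-almost everywhere.}
\end{equation}

(a) Consider the sets of estimators with $G\ge(1-1/n)g$ on $\{\|\theta\|\le n\}$, for $n\ge2$. They are nested, closed, convex and bounded in $L^2(\phi)$, and they are nonempty by \eqref{kkt}. By weak compactness their intersection is nonempty. It contains a unique element of least norm, that is, of least risk at $0$. Any estimator dominating this element would also lie in the intersection and have no larger norm. Hence the element is admissible.

(b) We show that the masses $|\pi_n|$ are bounded. Put $w(\theta)=\|\theta\|^2+d$, $m=m_{\pi_n}$, $\tilde m=m_{w\pi_n}$ and $T=\int\|\nabla\log(\tilde m/m)\|^2\tilde m$. By \eqref{brown} and \eqref{kkt},
\[
J(\tilde m)-T=\int G(\theta,\delta_{\pi_n})\,w\,d\pi_n\le d^2+\kappa J(\tilde m).
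\]
Together with \eqref{classical}, this gives
\begin{equation}\label{mass}
(1-\kappa)(d-2)^2|\pi_n|\le T+d^2 .
\end{equation}
Let $f=\log m$ and $\bar\theta=\E(\theta\mid x)$. Then $\tilde m/m=\E(w\mid x)\ge\|\bar\theta\|^2+1$. The gradient of this ratio is
$\operatorname{Cov}(w,\theta\mid x)=2(I_d+\operatorname{Hess}f)\bar\theta+\nabla\Delta f$. Therefore
\[
T\le\int\big(2+2\|\operatorname{Hess}f\|+\|\nabla\Delta f\|\big)^2m .
\]
Every partial derivative of $f$ of positive order is a polynomial in conditional moments of $X-\theta$ given $X$. Its moments under $\bar m=m/|\pi_n|$ are thus bounded independently of the prior. For any such derivative $D$, integration by parts gives
\[
\int(\partial_jD)^2\bar m=-\int D\,(\partial_j^2D+\partial_jD\,\partial_jf)\,\bar m\le C\Big(\int D^2\bar m\Big)^{1/2}.
\]
Suppose $|\pi_n|\to\infty$ along a subsequence. Then $\int\|\nabla f\|^2\bar m=J(m)/|\pi_n|\to0$. By the last display, the second and third derivatives of $f$ also tend to zero in $L^2(\bar m)$. So $\limsup T/|\pi_n|\le4$, which contradicts \eqref{mass}.

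A subsequence of $\pi_n$ therefore converges vaguely to a finite measure $\pi\ge\epsilon_0$. Along it $\delta_{\pi_n}\to\delta_\pi$ pointwise. Fatou's lemma and \eqref{kkt} give $G(\theta,\delta_\pi)\ge\kappa g(\theta)$ for every $\theta$.
\end{proof}

\section{Multiple shrinkage towards points}\label{sec3}

For point targets, the required potential comes from the rearrangement form of Hardy's inequality, which goes back to Alvino \cite{Alvino}.

\begin{theorem}\label{points}
Let $d\ge3$. Let $\theta_1,\theta_2,\dots$ be finitely or countably many points, with weights $w_i>0$ satisfying $\sum_iw_i\le1$. Some admissible minimax estimator has
\[
G(\theta,\delta)\ge\sup_i\,w_i^{2/d}\,G(\theta,\delta_{\{\theta_i\}})\qquad\text{for all }\theta .
\]
For $d\ge5$ and any $0<\kappa<1-4/(d-2)^2$, some proper Bayes minimax estimator achieves $\kappa$ times this bound.
\end{theorem}

\begin{proof}
Put $V(x)=(d-2)^2\sup_iw_i^{2/d}\|x-\theta_i\|^{-2}$. The set $\{V>t\}$ is a union of balls, of which the $i$th has $w_i$ times the volume of $\{(d-2)^2\|x\|^{-2}>t\}$. So the symmetric decreasing rearrangement of $V$ satisfies $V^*\le(d-2)^2\|x\|^{-2}$. The Hardy--Littlewood, Hardy and P\'olya--Szeg\H{o} inequalities (see \cite{LL} for rearrangements) give, in turn,
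\[
\int Vu^2\le\int V^*(u^*)^2\le4\int\|\nabla u^*\|^2\le4\int\|\nabla u\|^2 .
\]
Now apply Lemma \ref{reduce} and \eqref{JS}.
\end{proof}

\begin{example}
Take any ten points in $\R^{20}$, however far apart. Some proper Bayes minimax estimator retains, at every $\theta$, more than $78\%$ of the best of the ten James--Stein reductions.
\end{example}

\section{Multiple shrinkage towards subspaces}\label{sec4}

Let $B_1,\dots,B_k$ be affine subspaces of $\R^d$ with codimensions $p_i\ge1$. Choose $\theta_i\in B_i$, and let $P_i$ be the orthogonal projection onto the directions normal to $B_i$. Put
\[
r_i(x)=\|P_i(x-\theta_i)\|,\qquad r(x)=\min_ir_i(x).
\]
Neighborhoods of these targets may have infinite volume, so the proof of Theorem \ref{points} no longer applies. We define the \emph{effective codimension} of the targets by
\begin{equation}\label{q}
q=\sup_{c>0}\ \frac{-\log\sum_{i=1}^k(1+c)^{-p_i/2}}{\sqrt{z(1-z)\,c}} .
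\end{equation}
The maximum of $c^{-1/2}\log(1+c)$ is $2\sqrt{z(1-z)}$, attained at $1+c=1/z$. Hence $q=p_1$ when $k=1$. When $k\ge2$, the supremum in \eqref{q} is attained and $0<q<\min_ip_i$.

If all $p_i=p$, differentiating in $c$ and putting $\zeta=1/(1+c)$ gives
\begin{equation}\label{qequal}
q^2=p^2\,\Psi(p^{-1}\log k),\qquad 0.835\,k^{-2/p}\le\Psi(p^{-1}\log k)\le k^{-2/p}.
\end{equation}
The bounds hold because $e^{2\ell}\Psi(\ell)=(1-\zeta)e^{-2(1-\zeta)}/(z(1-z))$ increases strictly from $0.8359\ldots$ to $1$ as $\zeta$ goes from $0$ to $z$.

Our plan is to label each point by its nearest target and then move the point by the diffusion with stationary density $m$, which Brown \cite{Brown} associated with a Bayes estimator. The information lost about the label cannot exceed the entropy of the label. We bound this loss from below by a test vector field, chosen separately on each eigenspace of the diffusion. The first lemma makes that choice.

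For $t\ge0$ put $y=e^{-t/2}$ and $\tau=(1-z)/z<4$, and define
\[
s=1+\tau y^2,\qquad\beta=\frac{\tau y^2}{s},\qquad h=\frac{y}{zs},\qquad S(t)=\int_0^th^2=\frac{1-y^2}{zs}.
\]
Then $h(0)=1$, $0<h<2$, $\dot h/h=\beta-\frac12$ and $S(\infty)=1/z$. For $t>0$, direct expansion gives
\begin{equation}\label{W}
W:=\frac{h^2}{S-(1-h)^2/z}=\frac{y}{(1-y)\{2-\tau y(1-y)\}}>0 .
\end{equation}

\begin{lemma}\label{calc}
For each $\lambda>0$ there are numbers $v_0,v_1,b_\lambda$, bounded uniformly in $\lambda$, with $v_0+v_1+b_\lambda=1$ and with $b_\lambda=0$ for $\lambda\ge\frac12$, such that the functions
\[
v_\lambda=v_0+v_1y,\qquad a_\lambda=\Big(\frac{\lambda+1}{2}-\beta\Big)v_\lambda-\dot v_\lambda
\]
satisfy
\[
C(\lambda):=\int_0^\infty\Big\{\frac{(a_\lambda-\lambda)^2}{\lambda}+W\,\big(v_\lambda+b_\lambda y^{-\lambda}-1\big)^2\Big\}\,dt\ \le\ (1-z)\lambda .
\]
\end{lemma}

The proof is given in the Appendix. The next lemma is the central step. For a single point target it is Heisenberg's inequality.

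\begin{lemma}\label{uncertainty}
For every compactly supported $u\in H^1(\R^d)$,
\[
4\int\|\nabla u\|^2\cdot\int r^2u^2\ \ge\ q^2\Big(\int u^2\Big)^2 .
\]
\end{lemma}

\begin{proof}
Fix $c>0$. It suffices to prove
\begin{equation}\label{info}
(1-z)J(m)+zc\int r^2m\ \ge\ -2\log\sum_i(1+c)^{-p_i/2}
\end{equation}
for smooth positive probability densities $m$ that are proportional to $\phi$ outside a ball. Indeed, given $u\in C_c^\infty$ with $\int u^2=1$, take $m=(1-\varepsilon)u^2+\varepsilon\phi$ and use the convexity of $J$. Letting $\varepsilon\to0$ gives \eqref{info} for $m=u^2$. Optimizing over simultaneous dilations of $u$ and the targets replaces the left side by $2\{z(1-z)c\,J(m)\int r^2m\}^{1/2}$. The lemma then follows from \eqref{q} and mollification.

\medskip\noindent\emph{Step 1: the diffusion.}
Put $\sigma=-\nabla\log m$ and $L=-\Delta+\sigma\cdot\nabla$. We use the following standard facts \cite{BGL}. The operator $L$ is nonnegative and self-adjoint in $L^2(m)$, with core $C_c^\infty$ and quadratic form $\int\|\nabla f\|^2m$. The semigroup $e^{-tL/2}$ preserves positivity, constants and $m$-integrals. Since $m/\phi$ is bounded above and below, $L$ has discrete spectrum.

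Let $e_j$ be its orthonormal nonconstant eigenfunctions, with eigenvalues $\lambda_j>0$. Expand the identity map as $x=\bar x+\sum_j\xi_je_j(x)$ with $\xi_j\in\R^d$. Componentwise $Lx=\sigma$, and $\sigma$ has a bounded Jacobian. Hence
\begin{equation}\label{spec}
\sum_j\lambda_j^2\|\xi_j\|^2=J(m),\qquad\sum_j\lambda_j^3\|\xi_j\|^2<\infty .
\end{equation}

Let $\rho_1,\dots,\rho_k$ be smooth positive functions that sum to one and are constant outside a ball. Put $\rho_{i,t}=e^{-tL/2}\rho_i$ and $\omega_i=\int\rho_im$. For functions $f_1,\dots,f_k$, write
\[
\langle f_i\rangle_t=\sum_i\int f_i\,\rho_{i,t}\,m .
\]
If $f_i=f$ for all $i$, this equals $\int fm$.

The entropy $H(t)=-\langle\log\rho_{i,t}\rangle_t$ lies between $0$ and $-\sum_i\omega_i\log\omega_i$, and $2\dot H=\sum_i\int\|\nabla\rho_{i,t}\|^2\rho_{i,t}^{-1}m$. Use $\|\nabla\rho\|^2/\rho\ge2\nabla\rho\cdot\psi-\rho\|\psi\|^2$ and integrate by parts. For any vector fields $\psi_i\in H^1(m)$ this gives
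\begin{equation}\label{diss}
2\dot H\ge\big\langle2\sigma\cdot\psi_i-2\dv\psi_i-\|\psi_i\|^2\big\rangle_t .
\end{equation}

For a vector field $N$, let $\nabla N$ denote its Jacobian matrix, with the Frobenius norm. If the fields $N_i$ are continuously differentiable in $t$ with values in the domain of $L$, then
\begin{equation}\label{ito}
\frac{d}{dt}\big\langle\|P_iN_i\|^2\big\rangle_t
=\big\langle2P_iN_i\cdot(\partial_t-\tfrac12L)N_i+\|P_i\nabla N_i\|^2\big\rangle_t .
\end{equation}
This follows from $L(f^2)=2fLf-2\|\nabla f\|^2$ on the core. It extends to the domain because $\rho_{i,t}$ and $L\rho_{i,t}=e^{-tL/2}L\rho_i$ are bounded.

\medskip\noindent\emph{Step 2: the test fields.}
With the functions of Lemma \ref{calc}, define
\begin{gather*}
Y=\sum_jv_{\lambda_j}(t)\,\xi_je_j,\qquad A=\sum_ja_{\lambda_j}(t)\,\xi_je_j,\\
M_i=\bar x-\theta_i+\sum_jb_{\lambda_j}e^{\lambda_jt/2}\xi_je_j,\qquad N_i=hY+M_i .
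\end{gather*}
The sum in $M_i$ is finite. Since $|a_\lambda|=O(1+\lambda)$, \eqref{spec} shows that $A\in H^1(m)$ and that \eqref{ito} applies to $N_i$ and to $M_i$. By construction,
\[
N_i\big|_{t=0}=x-\theta_i,\qquad(\partial_t-\tfrac12L)M_i=0,\qquad(\partial_t-\tfrac12L)N_i=-hA .
\]
Put $\gamma=1/(zc)$ and
\[
\eta_i=\frac{h\,P_iN_i}{\gamma+S},\qquad U(t)=\frac{\langle\|P_iN_i\|^2\rangle_t}{\gamma+S}.
\]
Take $\psi_i=\sigma-A-\eta_i$ in \eqref{diss}. The field $\sigma-A$ does not depend on $i$, so its linear terms integrate to zero, and
\[
2\dot H\ge-\int\|\sigma-A\|^2m+\big\langle2\dv\eta_i-2A\cdot\eta_i-\|\eta_i\|^2\big\rangle_t .
\]
By \eqref{ito} and $\dot S=h^2$,
\[
\dot U=\Big\langle-\|\eta_i\|^2-2A\cdot\eta_i+\frac{\|P_i\nabla N_i\|^2}{\gamma+S}\Big\rangle_t .
\]
Also $\dv\eta_i=h\tr(P_i\nabla N_i)/(\gamma+S)$ and $\tr P_i=p_i$. Completing the square gives
\begin{equation}\label{step2}
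2\dot H\ge\dot U+\frac{h^2\sum_i\omega_ip_i}{\gamma+S}-\int\|\sigma-A\|^2m-\frac{\langle\|P_i(\nabla N_i-hI_d)\|^2\rangle_t}{\gamma+S}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the projections.}
The matrix $K=\nabla Y+\nabla M_i-I_d$ does not depend on $i$, and $\nabla N_i-hI_d=hK+(1-h)\nabla M_i$. Since $(1-h)^2\le1$, \eqref{W} gives
\[
\gamma+S\ge h^2/W+(1-h)^2(\gamma+1/z).
\]
The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{cs}
\frac{\|P_i(\nabla N_i-hI_d)\|^2}{\gamma+S}\le W\|K\|^2+\frac{\|P_i\nabla M_i\|^2}{\gamma+1/z}.
\end{equation}
The last term is absorbed by the terminal value of $U$. To see this, note that \eqref{ito} gives
$\int_0^T\langle\|P_i\nabla M_i\|^2\rangle_t\,dt\le\langle\|P_iM_i\|^2\rangle_T$.
At time $T$, the $L^2(m)$ norms of $hY$ and $M_i$ are $O(e^{-T/2})$ and $O(e^{T/4})$. The cross term in $\|P_i(hY+M_i)\|^2$ thus vanishes in the limit, and
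\[
U(T)\ge\frac{\langle\|P_iM_i\|^2\rangle_T}{\gamma+1/z}-o(1).
\]
Insert \eqref{cs} in \eqref{step2}, integrate over $[0,T]$, and let $T\to\infty$. We have $U(0)=zc\langle r_i^2\rangle_0$ and $\int_0^\infty h^2/(\gamma+S)\,dt=\log(1+c)$. Hence
\[
-2\sum_i\omega_i\log\omega_i\ge\sum_i\omega_ip_i\log(1+c)-zc\langle r_i^2\rangle_0-\int_0^\infty\!\!\int\big(\|\sigma-A\|^2+W\|K\|^2\big)m\,dx\,dt .
\]
By orthogonality, the double integral equals $\sum_j\lambda_j\|\xi_j\|^2C(\lambda_j)$. By Lemma \ref{calc} and \eqref{spec}, this is at most $(1-z)J(m)$. Jensen's inequality gives
\[
\sum_i\omega_i\{p_i\log(1+c)+2\log\omega_i\}\ge-2\log\sum_i(1+c)^{-p_i/2}.
\]
Finally, let $\rho_i$ converge almost everywhere to the indicator that $i$ is the least index with $r_i=r$. Then $\langle r_i^2\rangle_0\to\int r^2m$ by dominated convergence, which proves \eqref{info}.
\end{proof}

Lemma \ref{uncertainty} controls one scale of distance from the targets at a time, whereas \eqref{goal} involves all scales at once. We join the scales by a continuous version of the IMS localization formula \cite{CFKS}.

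\begin{lemma}\label{unionhardy}
If $q>2$, then $(q-2)^2/r^2$ is a Hardy potential.
\end{lemma}

\begin{proof}
Let $\nu=q-2$ and $T\sim\chi^2_\nu$. Define $\chi\ge0$ by requiring that $\chi(t)^2/t$ be the density of $T$. Then $t\chi'(t)=(\nu-t)\chi(t)/4$, so
\[
\int_0^\infty\chi^2\,\frac{dt}t=1,\qquad\int_0^\infty\chi\chi'\,dt=0,\qquad\int_0^\infty(t\chi')^2\,\frac{dt}t=\frac\nu8 .
\]
For $u\in C_c^\infty$ and $t>0$, put $u_t=u\,\chi(tr^2)$. Every $p_i$ is at least $3$, so $r^{-2}$ is locally integrable and $u_t\in H^1$. Lemma \ref{uncertainty} and the arithmetic-geometric mean inequality give
\[
4\int\|\nabla u_t\|^2\ge\int(2qt-t^2r^2)\,u_t^2 .
\]
Integrate this against $dt/t$. Since $\|\nabla r\|\le1$ almost everywhere,
\[
4\int\|\nabla u\|^2+2\nu\int\frac{u^2}{r^2}\ge(2q\,\E T-\E T^2)\int\frac{u^2}{r^2}.
\]
It remains to note that $2q\nu-\nu(\nu+2)-2\nu=\nu^2$.
\end{proof}

\begin{theorem}\label{main}
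Let $B_1,\dots,B_k$, with $k\ge2$, be affine subspaces of $\R^d$ of positive codimension, and let $q$ be given by \eqref{q}.
\begin{enumerate}
\item[(a)] If $q>2$, some admissible minimax estimator satisfies
\[
R(\theta,\delta)\le d-(q-2)^2\,\E_\theta\dist\Big(X,\bigcup_iB_i\Big)^{-2}\qquad\text{for all }\theta .
\]
\item[(b)] If $q>4$, some proper Bayes minimax estimator satisfies the same bound with $q(q-4)$ in place of $(q-2)^2$.
\end{enumerate}
In particular, if all the codimensions equal $p$, these estimators satisfy \eqref{goal} with $\kappa=(q-2)^2/(p-2)^2$ and $\kappa=q(q-4)/(p-2)^2$, respectively.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{reduce} and \ref{unionhardy}. For (b), use the factor $1-4/(q-2)^2$, which is less than $1-4/(d-2)^2$ because $q<d$. The last statement follows from $r\le r_i$ and \eqref{JS}.
\end{proof}

The conditions $q>2$ and $q>4$ are those of Stein and Strawderman, with the effective codimension in place of the dimension. The targets may intersect, be nested, or lie arbitrarily far apart.

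\begin{example}[Variable selection]
In a regression with $100$ observations, unit error variance and an invertible $100\times100$ design, take as targets all $\binom{100}{5}$ models with five variables. Here $p=95$, $\log k\approx18.14$ and $q\approx75.8$. Whatever the design, some proper Bayes minimax estimator of the mean retains everywhere more than $62\%$ of the best of these $75$ million James--Stein reductions. On every target its reduction exceeds $58$, whereas $p-4\log k<23$.
\end{example}

\section{The largest fraction that can be retained}\label{sec5}

We now show that random targets exhaust the bounds of Theorems \ref{points} and \ref{main}. The proof uses Wyner's soft covering idea \cite{Wyner}, with the relative entropy estimate of \cite{HK}. For points, the conclusion is a known property of random Gaussian codes \cite{MGS}.

\begin{lemma}\label{lower}
Let $p\to\infty$ with $p^{-1}\log k\to\ell\in[0,\infty)$. There are $k$ linear subspaces of codimension $p$, in a suitable dimension $d$, for which
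\[
\sup_\delta\ \inf_{\theta\in\bigcup_iB_i}G(\theta,\delta)\le\{\Psi(\ell)+o(1)\}\,p .
\]
There are also $k$ points in $\R^p$ for which this holds with $e^{-2\ell}$ in place of $\Psi(\ell)$.
\end{lemma}

\begin{proof}
If $\ell=0$, take lines in $\R^{p+1}$ or points in $\R^p$, and use $G\le d$. Otherwise fix $\ell'\in(0,\ell)$, and let $\zeta<z$ correspond to $\ell'$ in \eqref{Psi}.

For subspaces, take $n=\lfloor p(z-\zeta)/(1-z)\rfloor$ and $d=p+n$. Let the $B_i$ be independent and uniformly distributed $n$-dimensional subspaces. Let $\pi_i$ be the centered normal law on $B_i$ with variance $\zeta^{-1}-1$ in each direction, and put $a=(n/d)(\zeta^{-1}-1)$. Then
\[
\frac dp\to\frac{1-\zeta}{1-z},\qquad1+a\to\frac z\zeta,\qquad\frac{d}{p(1+a)}\to\Psi(\ell').
\]
For points, take $d=p$ and $a=e^{2\ell'}-1$. Let the $\pi_i$ be point masses at independent $N_d(0,aI_d)$ vectors. Then $d/(p(1+a))=e^{-2\ell'}$.

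In both cases use the prior $\pi=k^{-1}\sum_i\pi_i$. For fixed $t\in(0,1]$, let $f_i$ be the density of $\pi_i*N_d(0,tI_d)$, and put $m_t=k^{-1}\sum_if_i$. Let $\bar f$ be the expectation of $f_1$ over the random target, and let $\varphi$ be the $N_d(0,(a+t)I_d)$ density. Given the targets, draw $X$ from $f_1$. Symmetry, and Jensen's inequality over the other $k-1$ targets, give
\begin{equation}\label{soft}
\E\KL(m_t\,\|\,\varphi)\le\E\log\frac{f_1(X)/k+\bar f(X)}{\varphi(X)}
\le\log2+\E\log_+\frac{f_1(X)}{k\varphi(X)}+\KL(\bar f\,\|\,\varphi)+1 .
\end{equation}

The variable $\log(f_1/\varphi)(X)$ has variance $O(p)$. At $t=1$ its mean is $p\ell'$ for points. For subspaces it is
\[
\tfrac12\{d\log(1+a)+n\log\zeta\}=\tfrac p2\{-2(1-\zeta)-\log\zeta\}+o(p)=p\ell'+o(p),
\]
where we used $\log z=-2(1-z)$. The limit of the mean divided by $p$ is continuous in $t$. So for fixed $t<1$ close enough to $1$, the $\log_+$ term in \eqref{soft} is $o(p)$.

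For points, $\bar f=\varphi$. For subspaces, both densities are rotation invariant. Thus $\KL(\bar f\,\|\,\varphi)$ is the divergence of the law of $T=\|X\|^2/(a+t)$ from $\chi^2_d$. Here $T=c_1\chi^2_p+c_2\chi^2_n$, with independent summands, coefficients bounded away from zero, and $\E T=d$. The density of $T$ is bounded uniformly in $p$. Since $T/d$ is a convex combination of $\chi_p^2/p$ and $\chi_n^2/n$, concavity gives $\E\log T\ge\log d-o(1)$. By Stirling's formula,
\[
\KL(\bar f\,\|\,\varphi)\le O(1)+\tfrac d2-(\tfrac d2-1)\E\log T+\log\{2^{d/2}\Gamma(d/2)\}=o(p).
\]

Hence \eqref{soft} is $o(p)$ in both cases. Since $\E\int\|x\|^2m_t=d(a+t)$, the expected differential entropy of $m_t$ is $\frac d2\log\{2\pi e(a+t)\}-o(p)$. That of $m_1$ is at most $\frac d2\log\{2\pi e(a+1)\}$. By de Bruijn's identity \cite{Stam}, the entropy of $m_t$ has derivative $J(m_t)/2$, and $J(m_t)$ decreases in $t$. It follows that
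\[
\E J(m_1)\le\frac{d}{1-t}\log\frac{a+1}{a+t}+o(p)\le\frac d{a+t}+o(p).
\]
Some choice of targets satisfies this bound. The prior $\pi$ is carried by the targets, so Brown's identity shows that every estimator has $\inf_{\bigcup B_i}G\le J(m_1)$. Let $t\uparrow1$ and $\ell'\uparrow\ell$, and take a diagonal sequence.
\end{proof}

\begin{theorem}\label{limit}
Let $p\to\infty$ with $k\ge2$ and $p^{-1}\log k\to\ell\in[0,\infty)$. Then
\[
F(p,k)\to\Psi(\ell)\qquad\text{and}\qquad F_0(p,k)\to e^{-2\ell}.
\]
The limits are the same if \eqref{goal} is required only for $\theta\in\bigcup_iB_i$. They are also the same if $\delta$ is required to be proper Bayes.
\end{theorem}

\begin{proof}
Theorem \ref{main}(b) with \eqref{qequal}, and Theorem \ref{points}, give the lower bounds with proper Bayes estimators. The maximum in \eqref{goal} is at least $p-2$ on the targets, so Lemma \ref{lower} gives the upper bounds.
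\end{proof}

The table compares these fractions with the one implied on the targets by the bound of \cite{LB}.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\ell$ & $0.1$ & $0.25$ & $0.5$ & $1$\\
\midrule
Points: $e^{-2\ell}$ & $0.82$ & $0.61$ & $0.37$ & $0.14$\\
Subspaces: $\Psi(\ell)$ & $0.78$ & $0.56$ & $0.32$ & $0.12$\\
Additive bound: $(1-4\ell)_+$ & $0.60$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

When $p$ is fixed and $k$ is large, $q\le2$ and Theorem \ref{main} does not apply. A cruder argument still gives the correct order.

\begin{theorem}
For all $p\ge3$ and $k\ge1$,
\[
36^{-2}\,k^{-2/p}\le F(p,k)\le F_0(p,k)\le36\pi^2\,k^{-2/p}.
\]
\end{theorem}

\begin{proof}
Let $\Gamma_t$ denote convolution with $N_d(0,tI_d)$. Jensen's inequality, a union bound and the volume of a $p$-dimensional ball bound the following operator norm on $L^2$:
\[
\|1_{\{r\le\rho\}}\Gamma_t\|^2\le\sup_x\,(\Gamma_t1_{\{r\le\rho\}})(x)\le k\Big(\frac{e\rho^2}{pt}\Big)^{p/2}.
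\]
On Fourier frequencies $\|\xi\|\le a$, the inverse of $\Gamma_t$ has norm $e^{ta^2/2}$. Take $t=p/(2a^2)$ and put $b=pk^{-1/p}/4$. Then multiplication by $1_{\{r\le\rho\}}$, restricted to these frequencies, has norm at most $(\rho a/b)^{p/2}$.

Split space into the shells $b2^{-j-1}<r\le b2^{-j}$, and frequency into the shells $2^{l-1}<\|\xi\|\le2^l$, for integers $j,l$. The $(j,l)$ block of $r^{-1}(-\Delta)^{-1/2}$ has norm at most
\[
(4/b)\,2^{j-l}\min\{1,2^{-3(j-l)/2}\}.
\]
The sum of these bounds over $j-l$ is less than $18/b$. Schur's test gives $\int u^2/r^2\le(18/b)^2\int\|\nabla u\|^2$. Thus $(pk^{-1/p}/36)^2r^{-2}$ is a Hardy potential, and Lemma \ref{reduce} gives the lower bound.

For the upper bound, let $j=\lfloor k^{1/p}\rfloor$. Divide $[-T,T]^p$ into $j^p$ equal cubes and place targets at their centers. On $[-T,T]^p$ the maximum in \eqref{goal} is at least $(p-2)^2/(pT^2/j^2+p)$. The prior with density $\prod_lT^{-1}\cos^2(\pi\theta_l/2T)$ on this cube has Fisher information $p\pi^2/T^2$, and its marginal has no more. Brown's identity and $T\to\infty$ give $\kappa\le\pi^2p^2/((p-2)^2j^2)\le36\pi^2k^{-2/p}$.
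\end{proof}

\section{Concluding remarks}

The cost of shrinking towards many targets can be bounded in terms of their number and codimensions alone. For a common codimension tending to infinity, with at most exponentially many targets, Theorem \ref{limit} identifies the worst-case cost exactly. It is the cost that one would pay even with the knowledge that $\theta$ lies on one of the targets, and proper Bayes minimax estimators attain it.

This optimality is asymptotic and concerns the hardest arrangement. A particular arrangement may allow a larger fraction, and we have not found $F(p,k)$ exactly for finite $p$ and $k$. Our priors come from convex minimization and need not be mixtures of recentered copies of one prior. It remains open whether priors of that simpler form can attain $\Psi$.

\appendix
\section*{Appendix: Proof of Lemma \ref{calc}}

Write $b=b_\lambda$. Take $v_0=2\lambda/(1+\lambda)$ and
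\[
(v_1,b)=\frac{1-\lambda}{1+\lambda}\times
\begin{cases}
\big(\lambda(3-2\lambda),\ (1-\lambda)(1-2\lambda)\big),&\lambda<\frac12,\\[2pt]
(1,\ 0),&\lambda\ge\frac12.
\end{cases}
\]
These numbers are bounded and sum to one. Moreover,
\[
a_\lambda-\lambda=-v_0\beta+v_1y\,(1+\tfrac\lambda2-\beta),\qquad
v_\lambda+by^{-\lambda}-1=b(y^{-\lambda}-1)-v_1(1-y).
\]

\medskip\noindent\emph{The first term of $C(\lambda)$.}
Put $\alpha=\tau^{-1/2}\arctan\sqrt\tau=0.55707\ldots$. Using $|dt|=2\,dy/y$ and $\log(1/z)=2(1-z)$, we obtain the following integrals over $t\in(0,\infty)$:
\begin{gather*}
\int\beta^2=1-z,\qquad\int\beta y=2(1-\alpha),\qquad\int\beta^2y=2-3\alpha+z,\\
\int y^2=1,\qquad\int\beta y^2=1-2z,\qquad\int\beta^2y^2=1-3z .
\end{gather*}
Hence
\begin{equation}\label{A1}
\int_0^\infty(a_\lambda-\lambda)^2dt=(1-z)v_0^2-2v_0v_1\{\alpha-z+(1-\alpha)\lambda\}+v_1^2\Big(z+2z\lambda+\frac{\lambda^2}4\Big).
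\end{equation}

\medskip\noindent\emph{The second term.}
We have $\tau<4$, and $(1-2u)^{-1}\le1+4u$ for $0\le u\le\frac14$. Taking $u=y(1-y)$ in \eqref{W} gives
\[
W\,|dt|\le\varpi(y)\,dy,\qquad\varpi(y)=\frac1{1-y}+4y .
\]
Directly, $\int_0^1(1-y)^2\varpi\,dy=\frac56$. For $\lambda<\frac12$ we need two more estimates. Since $y^{-\lambda}-1\ge\lambda\log(1/y)$,
\[
\int_0^1(y^{-\lambda}-1)(1-y)\varpi\,dy\ge\frac\lambda{1-\lambda}+\frac{5\lambda}9 .
\]
Next put
\[
T_n=\int_0^1y^{n-1}(y^{-\lambda}-1)^2dy=\frac{2\lambda^2}{n(n-\lambda)(n-2\lambda)}.
\]
For $n\ge3$ we have $(n-\lambda)(n-2\lambda)\ge n^2(1-\lambda)$. Also $\sum_{n\ge3}n^{-3}<\frac16$. Therefore
\[
\int_0^1(y^{-\lambda}-1)^2\varpi\,dy=T_1+5T_2+\sum_{n\ge3}T_n
\le\frac{2\lambda^2}{1-\lambda}\Big(\frac1{1-2\lambda}+\frac56+\frac16\Big)=\frac{4\lambda^2}{1-2\lambda}.
\]
Since $bv_1\ge0$, the second term of $C(\lambda)$ is at most
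\begin{equation}\label{A2}
\frac56v_1^2-2bv_1\Big(\frac\lambda{1-\lambda}+\frac{5\lambda}9\Big)+\frac{4\lambda^2b^2}{1-2\lambda},
\end{equation}
where the terms containing $b$ are omitted for $\lambda\ge\frac12$.

\medskip\noindent\emph{Case (i): $\lambda\ge\frac12$.}
Substitution in \eqref{A1} and \eqref{A2} gives
\[
(1-z)\lambda-C(\lambda)\ge\frac{(1-\lambda)^2}{\lambda(1+\lambda)^2}\Big\{\Big(\frac34-z\Big)\lambda^2+\Big(4\alpha-6z-\frac56\Big)\lambda-z\Big\}.
\]
The expression in braces is at least $0.54\lambda^2+0.17\lambda-0.21$, which is positive for $\lambda\ge\frac12$.

\medskip\noindent\emph{Case (ii): $\lambda<\frac12$.}
Substitution gives
\[
(1-z)\lambda-C(\lambda)\ge\frac{\lambda(1-\lambda)^2}{(1+\lambda)^2}\,\Pi(\lambda),
\]
where
\begin{align*}
\Pi(\lambda)&=12\alpha-9z-3+8(1-\alpha)\lambda-\Big\{z+\Big(2z+\frac56\Big)\lambda+\frac{\lambda^2}4\Big\}(3-2\lambda)^2\\
&\qquad+\frac29\lambda(1-2\lambda)(3-2\lambda)(14-5\lambda)-4\lambda(1-\lambda)^2(1-2\lambda)\\
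&=(12\alpha-18z-3)+\Big(\frac{35}6-8\alpha-6z\Big)\lambda+\Big(20z-\frac{161}{36}\Big)\lambda^2+(1-8z)\lambda^3+\frac{23}9\lambda^4\\
&\ge0.02+\lambda\,(0.15-0.42\lambda-0.63\lambda^2+2.5\lambda^3).
\end{align*}
Since $\lambda(\lambda-\frac13)^2\ge0$, we have $\lambda^3\ge\frac23\lambda^2-\frac19\lambda$. The last bracket is therefore at least $0.15-0.7\lambda+\lambda^2$, which has negative discriminant. Thus $\Pi(\lambda)>0$, and the lemma follows. \qed

\end{document}
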